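# The Minimax Rate of Mean-Variance Actor-Critic from I.I.D. Transitions Is $N^{-2/5}$ up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how quickly a stationary point of the mean-variance Lagrangian $L$ of a discounted Markov decision process (MDP) can be found. We work in the model of Sangadi, Prashanth and Jagannathan (2024): transitions are drawn independently from stationary distributions, policies are smooth, and a linear temporal difference (TD) critic is exact at the start state. Their guarantee amounts to $\mathbb E\|\nabla L\|^2=O(N^{-1/8})$ after $N$ transitions. We prove that no algorithm improves on $N^{-2/5}$, in every fixed parameter dimension $d\ge151$. This holds even when the algorithm knows the policy class and observes states and actions. We also give an algorithm that attains this rate, up to a logarithmic factor, in every dimension. The optimal exponent thus lies strictly between the usual exponents $1/3$ of finite differences and $1/2$ of likelihood-ratio gradients. In addition, we show that on-policy transitions alone cannot determine the gradient of the variance.

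## 1 Introduction

Mean-variance reinforcement learning (RL) trades the expected return against its variance. A standard approach learns the first two moments of the return by TD with linear features (Tamar et al., 2016). The gradient of the second moment involves the gradient of the value function at every state. For this reason, Prashanth and Ghavamzadeh (2016) update the policy by simultaneous perturbation stochastic approximation (SPSA; Spall, 1992).

Sangadi et al. (2024) gave a finite-sample analysis of this scheme. They bound the expected squared gradient by $O(n^{-1/4})$ after $n$ actor iterations, and they ask whether the rate can be improved. Each of their iterations uses two batches of $n$ transitions, so the bound is $O(N^{-1/8})$ in the total number $N$ of transitions. We determine how far it can be improved.

**Main Contributions.** Our first result is a lower bound of order $N^{-2/5}$ for all algorithms. The hard MDPs mix quickly, have nine well-conditioned features, and differ only in their transition kernels. The expected return is zero for every policy, and all the difficulty lies in the cross-term of the second-moment Bellman equation.

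Our second result is a matching algorithm. It uses finite differences with a large perturbation, which have little noise but too much bias. To leading order, that bias is an unknown linear functional of the known score function. A second critic learns this functional from smaller perturbations and removes the bias.

Together, these results show that $\widetilde\Theta(\epsilon^{-5/2})$ transitions are necessary and sufficient for $\mathbb E\|\nabla L\|^2\le\epsilon$. Sangadi et al. report $O(\epsilon^{-4})$, which becomes $O(\epsilon^{-8})$ when the critic batches are counted.

Our third result makes the informal argument for SPSA rigorous. No number of on-policy transitions that is independent of the size of the state space suffices to estimate $\nabla L$.

**Table 1.** Bounds on $\mathbb E\|\nabla L\|^2$ after $N$ i.i.d. transitions.

| Source | Method | Bound |
|---|---|---|
| Prashanth and Ghavamzadeh (2016) | SPSA actor, TD critic | asymptotic only |
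| Sangadi et al. (2024) | SPSA actor, tail-averaged TD | $O(N^{-1/8})$ |
| Standard argument (Remark 1) | finite differences at one scale | $O(N^{-1/3})$ |
| **Theorem 3.2** | multiscale perturbations | $O(N^{-2/5}\log^{8/5}N)$ |
| **Theorem 4.1** | any algorithm, $d\ge151$ | $\Omega(N^{-2/5})$ |

**Related Work.**

**Actor-critic.** The closest work is Sangadi et al. (2024), and we know of no earlier lower bound for its model. Peng (2026) analyzes tabular TD estimation of the return variance for a fixed policy. Tamar et al. (2012) give likelihood-ratio gradients for the variance, which require whole trajectories. Our algorithm borrows three ideas: score functions as critic features (Sutton et al., 1999; Konda and Tsitsiklis, 2003), telescoping over scales (Giles, 2008), and path-length bounds for tracking (Zinkevich, 2003).

**Lower bounds.** Paczolay et al. (2026) prove lower bounds for policy gradient in an oracle model that hides states and actions. In our model both are observed. Concealing structure behind random state labels is a known device; see Foster et al. (2022) and Mou et al. (2023).

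Hidden descending channels go back to Vavasis (1993) and Bubeck and Mikulincer (2020), and periodic bounded instances appear in Hollender and Zampetakis (2023). Zhou et al. (2026) and Ou et al. (2026) use nested channels to prove that gradient descent is optimal in fixed dimension with exact oracles. Our function shares a clock coordinate, a conical background and nesting with that of Zhou et al.

Such black-box bounds do not transfer to our model, because a learner who knows the policy class may read the hard function off it. The main new step is to conceal the function in the transition kernel, behind a policy class that reveals nothing.

## 2 Problem formulation

Consider an MDP with finite state and action spaces, kernel $P$, reward $r$, discount $\gamma\in(0,1)$ and start state $s_0$. The policies $\pi_\theta$, $\theta\in\mathbb R^d$, have score $\psi_\theta=\nabla\log\pi_\theta$ and state transition matrix $P_\theta$.

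Let $V_\theta(s)$ and $U_\theta(s)$ be the first and second moments of the discounted return from $s$. Write $J(\theta)=V_\theta(s_0)$ and $U(\theta)=U_\theta(s_0)$. For a fixed $\lambda>0$, the Lagrangian is, up to an additive constant,
$$L(\theta)=-J(\theta)+\lambda\big(U(\theta)-J(\theta)^2\big).$$

Given features $\phi_v,\phi_u:\mathcal S\to\mathbb R^q$, mean-variance TD associates with a transition $z=(s,a,s')$ and its reward $r=r(s,a)$ the quantities
$$\mathbf M(z)=\begin{pmatrix}\phi_v(s)(\phi_v(s)-\gamma\phi_v(s'))^\top&0\\-2\gamma r\,\phi_u(s)\phi_v(s')^\top&\phi_u(s)(\phi_u(s)-\gamma^2\phi_u(s'))^\top\end{pmatrix},\qquad \xi(z)=\begin{pmatrix}r\phi_v(s)\\ r^2\phi_u(s)\end{pmatrix}.$$

The following are the assumptions of Sangadi et al. (2024), with uniformity in $\theta$ and positivity of $\mu$ made explicit.

**Assumption 1.** Each $P_\theta$ is irreducible with stationary law $\chi_\theta$, and $\max_s\|P_\theta^t(s,\cdot)-\chi_\theta\|_{TV}\le\kappa\rho^t$ for all $t\ge0$, where $\rho<1$.

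**Assumption 2.** A query at $\theta$ returns a fresh transition with $s\sim\chi_\theta$, $a\sim\pi_\theta(\cdot|s)$ and $s'\sim P(\cdot|s,a)$. We write $\mathbb E_\theta$ for the corresponding expectation.

**Assumption 3.** We have $|r|\le R_{\max}$ and $\|\phi_v\|,\|\phi_u\|\le\phi_{\max}$. The symmetric part of $\mathbb E_\theta\mathbf M(z)$ is at least $\mu I$, where $\mu>0$.

**Assumption 4.** For all $(s,a)$, the score $\psi_\theta(s,a)$ has norm at most $C_\psi$ and is $L_\psi$-Lipschitz in $\theta$.

**Assumption 5.** For every $\theta$, the TD fixed point $(\bar v,\bar u)=(\mathbb E_\theta\mathbf M)^{-1}\mathbb E_\theta\xi$ satisfies $\phi_v(s_0)^\top\bar v=J(\theta)$ and $\phi_u(s_0)^\top\bar u=U(\theta)$.

The *problem constants* are $d,q,\gamma,\lambda,\kappa,\rho,R_{\max},\phi_{\max},\mu,C_\psi,L_\psi$. They do not include the numbers of states and actions.

An *algorithm* knows everything except $P$. It makes $N$ adaptive, possibly randomized queries and outputs $\hat\theta\in\mathbb R^d$. The minimax risk is
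$$\mathcal R_N=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E\|\nabla L(\hat\theta)\|^2,$$
where the supremum is over instances satisfying Assumptions 1–5 with given problem constants.

## 3 Multiscale actor-critic

Let $b(z)$ list the entries of $(\mathbf M(z),\xi(z))$, and put $\bar b(\theta)=\mathbb E_\theta b(z)$. By Assumption 3, $\bar b(\theta)$ lies in a known compact convex set $\mathcal K$ of pairs whose matrix has symmetric part at least $\mu I$. Such matrices have inverses of norm at most $1/\mu$. By Assumption 5, therefore, $L=\mathcal L\circ\bar b$ for a known function $\mathcal L$ with bounded, Lipschitz gradient on $\mathcal K$.

Let $\nu_\theta(s,a)=\chi_\theta(s)\pi_\theta(a|s)$ and $\langle f,g\rangle_\theta=\sum_{s,a}\nu_\theta fg$. Write
$$D^i_pf(\theta)=\frac{f(\theta+pe_i)-f(\theta-pe_i)}{2p}.$$

**Lemma 3.1.** *Under Assumptions 1–5, there are vector-valued functions $Q_\theta(s,a)$, with entries bounded by a constant $Q_{\max}$, such that:*

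1. *$\bar b$ and $L$ are bounded and have bounded Lipschitz derivatives. Further, $\nu_\theta$ is Lipschitz in $\ell_1$ and $Q_\theta$ is Lipschitz in $\ell_\infty$.*
2. *$\partial_i\bar b(\theta)=\langle\psi^i_\theta,Q_\theta\rangle_\theta$.*
3. *$D^i_p\bar b(\theta)=\langle D^i_p\log\pi_\theta,Q_\theta\rangle_\theta+O(p^2)$.*

*All constants depend only on the problem constants.*

A central difference can have bias of order $p$, since the score is only Lipschitz. The lemma shows that, up to $O(p^2)$, this bias is the inner product of $Q_\theta$ with a known function.

**Basic algorithm.** Fix $\varepsilon\in(0,1/4]$ and set
$$k=\lceil\tfrac12\log_2(1/\varepsilon)\rceil,\qquad p_j=2^{-j}\sqrt\varepsilon\ \ (0\le j\le k),\qquad m=\lceil\varepsilon^{-3}\rceil,\qquad n=\lceil(k\varepsilon)^{-2}\rceil.$$
The actor step size is $\alpha=1/L_o$, where $L_o$ is the Lipschitz bound on $\nabla L$ from Lemma 3.1. The critic step size is $\beta=c/\varepsilon$, for a small $c$ that depends on the problem constants.

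> **Algorithm 1.** Start from any $\theta_0$ and $\hat Q_0=0$. For $t=0,\dots,n-1$:
>
> 1. Draw $m$ transitions at each point $\theta_t\pm p_je_i$, for $i\le d$ and $0\le j\le k$. From the batch means of $b$, form the unbiased estimate $\hat D_{ij}$ of $D^i_{p_j}\bar b(\theta_t)$.
> 2. For $j\ge1$, let $x_{ij}=(D^i_{p_j}-D^i_{p_{j-1}})\log\pi_{\theta_t}$, a known function of $(s,a)$.
> 3. Draw $m$ transitions at $\theta_t$. Let $\hat y_{ij}$ be their mean of $x_{ij}\hat Q_t$, and let $\hat b$ be their mean of $b$, projected onto $\mathcal K$.
> 4. **Actor:** set $g_{t,i}=\nabla\mathcal L(\hat b)^\top\big(\hat D_{i0}+\sum_{j\ge1}\hat y_{ij}\big)$ and $\theta_{t+1}=\theta_t-\alpha g_t$.
> 5. **Critic:** with $\delta_{ij}=\hat D_{ij}-\hat D_{i,j-1}-\hat y_{ij}$, set $\hat Q_{t+1}=\hat Q_t+\beta\sum_{i,\,j\ge1}\delta_{ij}x_{ij}$, clipped entrywise to $[-Q_{\max},Q_{\max}]$.
>
> Output $\theta_R$, with $R$ uniform on $\{0,\dots,n-1\}$.

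**Main result.**

**Theorem 3.2.** *Under Assumptions 1–5, for every $d\ge1$, Algorithm 1 satisfies $\mathbb E\|\nabla L(\theta_R)\|^2\le C/n$. Consequently, for $N\ge2$,*
$$\mathcal R_N\le C\,N^{-2/5}\log^{8/5}N,$$
*where $C$ depends only on the problem constants.*

The proofs are in Section 6.

**Remark 1.** Without the correction terms $\hat y_{ij}$, gradient accuracy $\varepsilon$ is obtained with a perturbation of size $\varepsilon$ and batches of size $\varepsilon^{-4}$. Over $\varepsilon^{-2}$ iterations, this gives the familiar rate $N^{-1/3}$.

## 4 Lower bound

**Main result.**

**Theorem 4.1.** *Fix $\gamma\in(0,1)$, $\lambda>0$ and $d\ge151$. Take*
$$q=9,\quad R_{\max}=\phi_{\max}=C_\psi=L_\psi=1,\quad \kappa=2,\quad\rho=0.99,\quad\mu=(1-\gamma)/24 .$$
*There is $c=c(\gamma,\lambda,d)>0$ with the following property. For every $N\ge1$ there is a finite family of instances satisfying Assumptions 1–5, differing only in $P$, such that every algorithm has*
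$$\mathbb P\big(\|\nabla L(\hat\theta)\|^2\ge cN^{-2/5}\big)\ge\tfrac12$$
*on one of them. In particular, $\mathcal R_N\ge\frac c2N^{-2/5}$. In these instances $J\equiv0$, and every $U_\theta$ is linear in the features at all states.*

**Need for perturbation.** The same MDPs show that the score function cannot replace perturbations of the policy.

**Proposition 4.2.** *Take the constants of Theorem 4.1, with any $d\ge1$. There is $c>0$ such that, for every $N$, every estimator of $\nabla L(0)$ from $N$ transitions drawn at $\theta=0$ has error at least $c$ with probability at least $1/3$ on some instance.*

Section 7 outlines the proofs, and Sections 8 and 9 give them in full.

**Remark 2.** The i.i.d. model is usually viewed as a simplification of Markovian sampling, but here it is harder. On the instances of Theorem 4.1, two *consecutive* stationary transitions give a bounded unbiased estimate of $\nabla L$ (Section 8). With such estimates, stochastic gradient descent on a bounded smooth function attains $\mathbb E\|\nabla L\|^2=O(N^{-1/2})$ (Ghadimi and Lan, 2013).

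**Remark 3.** Assumption 5 requires exactness at $s_0$ only. This is the condition that Sangadi et al. state formally and use in their proof. In our instances $V_\theta$ is not linear in the features at every state, so the lower bound does not cover that stronger hypothesis. The state and action spaces also grow with $N$. The bound therefore concerns guarantees that are uniform in their sizes, as theirs is.

## 5 Concluding remarks

For $d\ge151$, the optimal exponent for mean-variance actor-critic from i.i.d. transitions is $2/5$. A factor $\log^{8/5}N$ separates our two bounds. We have not optimized the threshold $151$, and the optimal rate in smaller dimensions remains open.

# Supplementary Materials

Symbols introduced in a proof are local to it. The constants $C,c>0$ may change from line to line. They depend only on the problem constants in Section 6, and only on $d$ in Steps 1–5 of Section 9.

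## 6 Proofs for the claims in Section 3

### 6.1 Proof of Lemma 3.1

Call a function of $\theta$ *regular* if it is bounded and has a bounded Lipschitz derivative. Bounded bilinear maps preserve regularity. So does matrix inversion, when the inverses are uniformly bounded.

Since $\nabla\pi_\theta=\pi_\theta\psi_\theta$, the policy is regular in the norm $\max_s\sum_a|\cdot|$. Hence $P_\theta$ is regular in the $\ell_\infty$ operator norm.

For a vector $f$, put $\tilde h=\sum_{t\ge0}(P_\theta^tf-(\chi_\theta^\top f)\mathbf 1)$ and $h=\tilde h+(\chi_\theta^\top f-\tilde h(s_0))\mathbf 1$. Then $(I-P_\theta+\mathbf 1e_{s_0}^\top)h=f$ and $h(s_0)=\chi_\theta^\top f$. Thus $Z_\theta=(I-P_\theta+\mathbf 1e_{s_0}^\top)^{-1}$ exists, and
$$\|Z_\theta\|_\infty\le1+\frac{4\kappa}{1-\rho},\qquad \chi_\theta^\top=e_{s_0}^\top Z_\theta.$$

Fix one entry of $b$, and define
$$f_\theta(s)=\mathbb E_\theta[b\mid s],\qquad h_\theta=Z_\theta f_\theta,\qquad Q_\theta(s,a)=\sum_{s'}P(s'|s,a)\big(b(s,a,s')+h_\theta(s')\big).$$
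Then $Q_\theta$ is regular in $\ell_\infty$, while $\nu_\theta$ and $W_\theta=\nu_\theta Q_\theta$ are regular in $\ell_1$. The functions $\bar b=e_{s_0}^\top Z_\theta f_\theta$ and $L=\mathcal L\circ\bar b$ are regular too. This proves claim 1.

Differentiation gives $\partial_i\bar b=\chi_\theta^\top\big((\partial_iP_\theta)h_\theta+\partial_if_\theta\big)=\sum_{s,a}\psi^i_\theta W_\theta$, which is claim 2.

Put $\theta_y=\theta+ye_i$. By claim 2, the error in claim 3 equals
$$\frac1{2p}\int_{-p}^p\sum_{s,a}\Big[(\psi^i_{\theta_y}-\psi^i_\theta)(W_{\theta_y}-W_\theta)+\psi^i_\theta(W_{\theta_y}-W_\theta)\Big]dy .$$
The first product contributes $O(p^2)$. In the second, $W_{\theta_y}-W_\theta=y\,\partial_iW_\theta+O(y^2)$ in $\ell_1$, and the linear term integrates to zero. ∎

### 6.2 Proof of Theorem 3.2

Let $\mathbb E_t$ denote expectation given the history before iteration $t$. Define
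$$e_{ij}=\langle x_{ij},Q_{\theta_t}-\hat Q_t\rangle_{\theta_t},\qquad E_t=\sum_{i,\,j\ge1}\|e_{ij}\|^2,\qquad \zeta_{ij}=\hat D_{ij}-\mathbb E_t\hat D_{ij}.$$
Assumption 4 gives $\|D^i_p\log\pi_\theta-\psi_\theta^i\|_\infty\le L_\psi p$, so $\|x_{ij}\|_\infty\le Cp_j$. Given the history, the $\zeta_{ij}$ are independent, and
$$\mathbb E_t\|\zeta_{ij}\|^2\le\frac C{mp_j^2},\qquad \mathbb E_t\|\hat y_{ij}-\mathbb E_t\hat y_{ij}\|^2\le\frac{Cp_j^2}m,\qquad\mathbb E_t\|\hat b-\bar b(\theta_t)\|^2\le\frac Cm. \tag{1}$$

**Step 1: Bounding the gradient error.** We have $p_k\le\varepsilon=p_0^2$. Telescoping and Lemma 3.1 give
$$\partial_i\bar b(\theta_t)=D^i_{p_0}\bar b(\theta_t)+\sum_{j\ge1}\langle x_{ij},Q_{\theta_t}\rangle_{\theta_t}+O(\varepsilon).$$
So $\hat D_{i0}+\sum_j\hat y_{ij}$ estimates $\partial_i\bar b$ with bias $-\sum_je_{ij}+O(\varepsilon)$. By (1), its variance is at most $C/(m\varepsilon)\le C\varepsilon^2$. As $\nabla\mathcal L$ is bounded and Lipschitz,
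$$\mathbb E_t\|g_t-\nabla L(\theta_t)\|^2\le C(\varepsilon^2+kE_t).\tag{2}$$

**Step 2: One step of the critic.** Let $\Phi_t=\|\hat Q_t-Q_{\theta_t}\|_{\theta_t}^2$. Clipping cannot increase the distance to $Q_{\theta_t}$, so
$$\|\hat Q_{t+1}-Q_{\theta_t}\|^2_{\theta_t}\le\Phi_t-2\beta\sum\delta_{ij}^\top e_{ij}+\beta^2\Big\|\sum\delta_{ij}x_{ij}\Big\|_{\theta_t}^2 .$$
Lemma 3.1 gives $\mathbb E_t\delta_{ij}=e_{ij}+O(p_j^2)$, and $\sum_jp_j^4\le2\varepsilon^2$. Hence the middle term has conditional mean at most $-\frac32\beta E_t+C\beta\varepsilon^2$.

We split the sum in the last term into three parts.

- Its conditional mean has squared norm at most $C\varepsilon(E_t+\varepsilon^2)$, by Cauchy–Schwarz and $\sum_jp_j^2\le2\varepsilon$.
- The noise from the $\hat D_{ij}$ is $\sum_{i,\,j\ge0}\zeta_{ij}(x_{ij}-x_{i,j+1})$, with $x_{i0}=x_{i,k+1}=0$. By independence and (1), its mean squared norm is at most $Ck/m$.
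- The noise from the $\hat y_{ij}$ has mean squared norm at most $C/m$.

For $\beta=c/\varepsilon$ with $c$ small, the last term therefore has conditional mean at most $\frac12\beta E_t+C\beta k\varepsilon^2$.

Finally, $\hat Q_{t+1}$ is bounded and $\nu_\theta,Q_\theta$ are Lipschitz. So replacing $\theta_t$ by $\theta_{t+1}$ on the left changes it by at most $C\|g_t\|$. Altogether,
$$\mathbb E_t\Phi_{t+1}\le\Phi_t-\beta E_t+C\beta k\varepsilon^2+C\,\mathbb E_t\|g_t\|.\tag{3}$$

**Step 3: Clinching argument.** Put $\mathcal G=\sum_{t<n}\mathbb E\|\nabla L(\theta_t)\|^2$ and $\mathcal E=\sum_{t<n}\mathbb E\|g_t-\nabla L(\theta_t)\|^2$. Both are finite. Smoothness gives
$$L(\theta_{t+1})\le L(\theta_t)-\tfrac\alpha2\|\nabla L(\theta_t)\|^2+\tfrac\alpha2\|g_t-\nabla L(\theta_t)\|^2 .$$
Since $L$ is bounded, $\mathcal G\le C+\mathcal E$.

Now sum (3), substitute into (2), and use $\sum_t\mathbb E\|g_t\|\le\sqrt n(\sqrt{\mathcal G}+\sqrt{\mathcal E})$. This gives
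$$\mathcal E\le C\big(k\varepsilon+nk^2\varepsilon^2+k\varepsilon\sqrt n\,(\sqrt{\mathcal G}+\sqrt{\mathcal E})\big).$$
As $nk^2\varepsilon^2\le2$, we get $\mathcal E\le C(1+\sqrt{\mathcal E})$. Thus $\mathcal E,\mathcal G\le C$, and $\mathbb E\|\nabla L(\theta_R)\|^2\le C/n\le Ck^2\varepsilon^2$.

The algorithm uses $nm(1+2d(k+1))\le C\varepsilon^{-5}/k$ transitions. For large $N$, the choice $\varepsilon=C'(N\log N)^{-1/5}$ with $C'$ large respects the budget and gives the stated rate. Small $N$ is covered by the boundedness of $\nabla L$. ∎

## 7 Outline of the lower bound

Section 8 builds MDPs in which $L$ is an affine function of a prescribed $F_u(\theta)$, where $u$ is hidden. A transition reveals nothing beyond one random sign with mean $F_u(\theta)$. The policy class may not depend on $u$, and this restricts the families $(F_u)$ that can occur. We measure the restriction as follows.

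For a function $g$ on a convex set and a scale $w>0$, let
$$\|g\|_{(w)}=\sup|g|+w\operatorname{Lip}(g)+\tfrac12w^2\operatorname{Lip}(\nabla g).$$
For a finite family $F=(F_u)$, let
$$[F]_w=\inf\Big\{\sum_j\|g_j\|_{(w)}:\ F_u=\sum_jb_j(u)g_j\text{ for all }u,\ \ |b_j(u)|\le1\Big\},$$
where the sums are finite and the $g_j$ do not depend on $u$. This quantity is subadditive, and it is submultiplicative by the product rule. For $w\le w'$,
$$[F]_w\le[F]_{w'}\le(w'/w)^2[F]_w.\tag{4}$$

Section 9 constructs a function whose gradient is at least of order $\varepsilon$ everywhere except near the end of a hidden channel. The channel is determined by $1/\varepsilon$ independent keys. They must be found in order, and finding one takes order $\varepsilon^{-4}$ queries. Each unit window along the channel has bounded $[\cdot]_1$, which is what Section 8 requires. This yields $N\gtrsim\varepsilon^{-5}$.

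## 8 Embedding a function in an MDP

**Lemma 8.1.** *Let $\varpi_\theta$ be a positive probability vector on a finite set $\mathcal W$, with $\nabla\log\varpi_\theta(n)$ bounded by $C_0$ and $C_0$-Lipschitz. Suppose that*
$$F_u(\theta)=\sum_{n\in\mathcal W}\varpi_\theta(n)F^n_u(\theta),\qquad[F^n]_1<\tfrac14\ \text{ for all }n.$$
*For each $N$ there are instances indexed by $u$ and an auxiliary parameter $\Pi$ from a finite set, differing only in $P$, such that:*

1. *They satisfy Assumptions 1–5 with the constants of Theorem 4.1, except that $C_\psi=L_\psi=C_0+3$.*
2. *$J\equiv0$, each $U_\theta$ is linear in the features, and $\nabla L=\lambda c_\gamma\nabla F_u$ with $c_\gamma>0$.*
3. *Every algorithm can be simulated by one that makes $N$ queries and receives, for a query $\theta$, only a sign with mean $F_u(\theta)$. For every $u$ and uniformly random $\Pi$, the two output laws are within total variation $1/8$.*

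Replacing $\pi_\theta$ by $\pi_{\theta/(C_0+3)}$ makes $C_\psi=L_\psi=1$ and changes gradients by a constant factor. We apply this rescaling at the end of each use of the lemma.

*Proof.*

**Step 1: The MDP.** By normalizing a representation of $F^n$, write
$$F_u^n=\sum_jp_{nj}\,b_{nj}(u)\,g_{nj},$$
where $p_n$ is a positive probability vector, $|b_{nj}|\le\frac12$ and $\|g_{nj}\|_{(1)}\le\frac12$.

Let $M=16N^2$, and let $\Pi:\{\pm1\}\times[M]\to[2M]$ be a bijection. A *label of sign $b$* is $\Pi(b,I)$, where $I$ is drawn afresh and uniformly from $[M]$.

Actions are pairs $(n,a)\in\mathcal W\times\{\pm1\}$. Let $R=(1-\gamma)/2$. The states form five layers, in which $\sigma\in\{\pm1\}$ and $i\in[2M]$.

| State | Reward | Next state under action $(n,a)$ |
|---|---|---|
| $s_0$ | $0$ | $s_0$ with probability $\frac12$; otherwise $(1,\sigma)$, with $\sigma$ uniform |
| $(1,\sigma)$ | $\sigma R$ | $(2,\sigma,n,j,i)$: draw $j\sim p_n$, a sign $b$ with mean $b_{nj}(u)$, and a label $i$ of sign $b$ |
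| $(2,\sigma,n',j,i)$ | $0$ | $(3,\sigma,i')$, where $i'$ is a label of sign $ab$ and $b$ is the sign of $i$ |
| $(3,\sigma,i)$ | $0$ | $(4,\sigma o)$, where $o$ is the sign of $i$ |
| $(4,\sigma)$ | $\sigma R$ | $s_0$ |

The policy is
$$\pi_\theta(n,a|s)=\varpi_\theta(n)\,\frac{1+a\,g_s(\theta)}2,$$
where $g_s=g_{n'j}$ at $s=(2,\sigma,n',j,i)$ and $g_s=0$ elsewhere. It depends on neither $u$ nor $\Pi$. Its score is bounded and Lipschitz with constant $C_0+3$.

Let $\phi_v=\phi_u$ be the indicators of nine classes: $\{s_0\}$ and the eight pairs (layer, $\sigma$).

**Step 2: Verifying the assumptions.** The chain is irreducible. From any state, it is at $s_0$ four steps later with probability at least $1/16$. Its distance to stationarity is therefore at most $(15/16)^{\lfloor t/4\rfloor}\le2(0.99)^t$.

The stationary mass is $1/3$ at $s_0$ and $1/12$ on each other class. For $y=(y_1,y_2)\in\mathbb R^{18}$, Cauchy–Schwarz and stationarity give
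$$y^\top(\mathbb E_\theta\mathbf M)y\ge(1-\gamma-R)\,\mathbb E_\theta\big[(\phi_v(s)^\top y_1)^2+(\phi_u(s)^\top y_2)^2\big]\ge\tfrac{1-\gamma}{24}\|y\|^2.$$

In each excursion from $s_0$, the sign $o=ab$ is independent of $\sigma$ and has mean $F_u(\theta)$. So the sequence of classes started at $s_0$ is a Markov chain, and its kernel equals the stationary class-to-class transition probabilities. Rewards depend only on the class. With indicator features, the TD equations are exactly the Bellman equations for the two moments of this nine-state chain. Assumption 5 follows.

An excursion takes five steps and earns discounted reward $\gamma\sigma R(1+\gamma^3o)$. Hence $J=0$ and
$$U(\theta)=\frac{\gamma^2R^2\big(1+\gamma^6+2\gamma^3F_u(\theta)\big)}{2-\gamma^2-\gamma^{10}} .$$
On layer $l\in\{2,3,4\}$, the function $U_\theta$ equals $\gamma^{2(4-l)}(R^2+\gamma^2U(\theta))$. The remaining classes are singletons, so $U_\theta$ is constant on every class. This proves claims 1 and 2.

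**Step 3: Simulation.** Delete the labels from a sampled transition. What remains has a known law, except for the sign $o$ that is displayed when the transition starts in layer 3. That sign has mean $F_u(\theta)$ and is independent of $\sigma$ and of the action taken there. So the unlabelled transition can be simulated from one sign query.

The $N$ transitions use at most $2N$ fresh indices $I$. These are distinct except with probability $2N^2/M=1/8$. Reveal the random bijection $\Pi$ only as needed. While the indices are distinct, each new label is uniform over the unused labels, given the past and the current unlabelled transition. The simulator draws its labels in this way, which proves claim 3. ∎

**Proof of Proposition 4.2.** Apply the lemma with $|\mathcal W|=1$ and $F_u(\theta)=u\sin(\theta_1)/20$, for $u=\pm1$. Both functions vanish at $0$, so both output laws are within $1/8$ of one common law. The two gradients are $\pm g$, for a vector $g\ne0$ that does not depend on $N$.

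The open balls of radius $\|g\|$ about $\pm g$ are disjoint. Hence, for one value of $u$ and some $\Pi$, the estimate falls in the correct ball with probability at most $5/8$. ∎

For Remark 2, note that two consecutive transitions starting in layer 2 reveal $n,j,a$ and $o$. This happens with probability $1/6$, and
$$\nabla F_u(\theta)=\mathbb E\big[o\,\nabla\log\big(\varpi_\theta(n)(1+ag_{nj}(\theta))\big)\big].$$

## 9 Proof of Theorem 4.1

Let $S$ be the smooth step that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and equals $(1+e^{1/s-1/(1-s)})^{-1}$ in between. From $S'=S(1-S)(s^{-2}+(1-s)^{-2})$ we obtain
$$S(1-S)\le S'\le CS^{3/4}.\tag{5}$$
The bump $\varphi(s)=S(2-2|s|)$ equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. The integer translates of $\varrho(s)=S(s+1)-S(s)$ sum to one.

### Step 1: The channel

Let $K$ be a large integer, $T=K^4$, $\varepsilon=1/T$ and $\bar w=\varepsilon^{1/5}$. We define a function $h=h_u$ of a clock $t\in\mathbb R$ and a vector $x\in\mathbb R^{75}$. The coordinates of $x$ are split into three blocks of size $25$. The hidden parameter consists of keys
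$$u_1,\dots,u_T\in\{\varepsilon,2\varepsilon,\dots,1\}^{25}.$$

*Stages.* Stage $k$ is *long* if $K$ divides $k$, and then $\ell_k=K$. Otherwise it is *short*, and $\ell_k=1$. It occupies $[t_k,t_{k+1}]$, where $t_1=1$ and $t_{k+1}=t_k+5\ell_k$. Thus $t_{T+1}\le10T$.

Let $k^*$ be the largest multiple of $K$ strictly below $k$. Assign to key $k$ a block different from those of keys $k-1$ and $k^*$.

*Gates.* Key $j$ is introduced in stage $j$ and retired in stage $j^+=j+\ell_j$. Key $T$ is never retired. Put $\tau=t-t_j$ and $s=(t-t_{j^+})/\ell_{j^+}$, with $s=0$ when $j=T$. Define
$$\bar y_j=S(\tau/\varepsilon-2)\big[\tau+(\ell_j-\tau)S(2\tau/\ell_j-1)\big],\qquad y_j=\bar y_j\,(1-S(s-2)),$$
$$w_j=\varepsilon^{1/5}(\varepsilon+\bar y_j)^{4/5},\qquad\omega_j=S(\tau/\varepsilon-1)(1-S(s-3)),$$
$$B_j(t,x)=\prod_{i\in\text{block of }j}\varphi\Big(\frac{x_i-y_ju_{j,i}}{w_j}\Big),\qquad G_j=1-\omega_j+\omega_jB_j .$$
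The gate $G_j$ is switched on at the origin and travels to $\ell_ju_j$ while it widens. It waits there, returns to the origin, and is switched off. The definitions give the following facts.

- We have $0\le\bar y_j\le\min(2\tau,\ell_j)$ for $\tau\ge0$, and $\bar y_j\ge\min(\tau,\ell_j)$ for $\tau\ge3\varepsilon$.
- We have $\varepsilon\le w_j\le\varepsilon+\bar y_j$, $\ |y_j'|,|w_j'|\le C$, and $|y_j''|,|w_j''|\le C/w_j$.
- For $\tau\ge\ell_j$ the width $w_j$ is constant. It then lies in $[\bar w,2\bar w]$ if $j$ is short, and in $[1,2]$ if $j$ is long.

Key $j$ is *parked* at time $t$ if $y_j(t)=0$. If it is not parked, then $\omega_j=1$ near $t$. It is *posted* if $\tau\ge\ell_j$ and $s\le2$, and then $y_j=\ell_j$ and $G_j=B_j$.

*The function.* In stage $k$, let $X=G_{k^*}$ and $Z=G_k$, where $G_0=1$. Let $Y=G_{k-1}$ if $k-1\ne k^*$, and $Y=1$ otherwise. Let $\iota=1$ if the stage is long and $\iota=0$ if it is short. Put
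$$\tau=t-t_k,\quad A=2t_{k^*+1},\quad a=2t_k-A,\quad\sigma=S(\tau/\ell_k-1),\quad\Gamma=1-\sigma+\sigma Z .$$
Then $2\le A\le20T$ and $0\le a\le10K$, with $a\ge10$ if $k-1\neq k^*$. For $t_k-1\le t\le t_{k+1}$, define
$$h=AX\Gamma^\iota+aXY\Gamma+2\tau XYZ.\tag{6}$$
The three terms hold the depth gained up to stage $k^*$, in the short stages since then, and in the current stage. The factor $\Gamma$ moves the earlier depth behind the new gate.

Consecutive formulas agree on $[t_{k+1}-1,t_{k+1}]$. Both equal $X(A+(2t-A)G_k)$ if $k$ is short, and $2tG_k$ if $k$ is long. We complete the definition by
$$h=\int_0^t2S(s+2)\,ds\quad(t\le1),\qquad h=2t\,(1-S(t-t_{T+1}))\,G_T\quad(t\ge t_{T+1}-1).$$
The resulting $h$ is smooth, and $|h|\le22T$. Also $\partial_th=0$ when $|t|>11T$, and $\partial_{x_i}h=0$ when $|x_i|>K+2$.

### Step 2: Locating the small gradients

Let $\operatorname{cl}(s)=\max(-1,\min(1,s/\varepsilon))$.

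**Lemma 9.1.** *There is an absolute constant $\eta\in(0,1)$ such that the conditions*
$$|\operatorname{cl}(t)-\partial_th|\le\tfrac14,\qquad|\eta\operatorname{cl}(x_i)-\partial_{x_i}h|\le\tfrac\eta4\quad\text{for all }i\tag{7}$$
*imply $t\ge t_{T+1}$ and $B_T(t,x)>0$.*

*Proof.* For $t\le1$ we have $\operatorname{cl}(t)-\partial_th\le-1$. For $t\ge t_{T+1}$ with $B_T=0$, this difference equals $1$. It remains to exclude (7) for $t\in[t_k,t_{k+1}]$.

Write (6) as $H(t,X,Y,Z)$, and denote partial derivatives of $H$ by subscripts. The function $H$ is a polynomial in the gates with nonnegative coefficients. The three gates use distinct blocks.

Suppose one of the three keys is parked. On its block, $x_i\partial_{x_i}h\le0$, so (7) forces $|x_i|\le\varepsilon/4$. Its gate is then identically $1$ near $(t,x)$.

If key $j$ is not parked, its gate $G$ equals $B_j$ locally, and
$$H_G\|\nabla_xG\|_1\le32\eta,\qquad|\partial_tG|\le C\|\nabla_xG\|_1,\qquad\|\nabla_xG\|_1\ge\frac{G(1-G)}{w_j}.\tag{8}$$
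The first inequality follows by summing (7) over the block. The second uses $|y_j'|,|w_j'|\le C$. The third uses (5) and $\sum_i(1-\varphi_i)\ge1-\prod_i\varphi_i$.

By (7) and (8), $|H_t-1|\le\frac14+C\eta\le\frac12$ for small $\eta$. On the other hand,
$$H_t=2XYZ-\sigma'X(\iota A+aY)(1-Z).\tag{9}$$
Hence $XYZ\ge\frac14$. By (8), each gate whose key is not parked satisfies $1-G\le128\eta w_j/H_G$.

Put $D=\iota A+a$. Since $\Gamma\ge Z$,
$$H_X\ge A/4,\qquad H_Y\ge a/4,\qquad H_Z\ge(D\sigma+2\tau)/4.$$
All widths are at most $2$, and $w_k\le3\tau$ when key $k$ is not parked. So $X,Y,Z\ge1-C\eta$ in all cases.

If $\sigma'\ne0$, then key $k$ is posted and $\tau\ge1$. By (5),
$$D\sigma'\le CD^{1/4}(D\sigma)^{3/4}/\ell_k\le CD^{1/4}(D\sigma+2\tau)/\ell_k .$$
The subtracted term in (9) is therefore at most $C\eta w_kD^{1/4}/\ell_k$. In a long stage, $D\le CK^4$ and $\ell_k=K$. In a short stage, $D\le10K$ and $w_k\le2K^{-4/5}$. In both cases the term is at most $C\eta$.

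Thus $H_t\ge2-C\eta>\frac32$ for small $\eta$, a contradiction. ∎

### Step 3: Bounding the cost of concealment

**Lemma 9.2.** *For every integer $n$, we have $[h]_1\le C/\varepsilon$ on the slab $|t-n|\le1$.*

*Proof.* **(a) One bump.** Suppose that $w_j$ and $w_j+y_j$ each vary by at most a bounded factor on a time interval $I$. Let $w,y$ be the values of $w_j,y_j$ at one point of $I$. We claim that
$$[B_j]_w\le C\quad\text{on }I\times\mathbb R^{75}.\tag{10}$$
By submultiplicativity it suffices to treat one factor. Consider
$$\varphi(v/2)\,\varphi\big((x_i-y_j(t)v)/w_j(t)\big),\qquad v\in[-2,2],$$
extended with period $4$ in $v$. It equals the required factor at $v=u_{j,i}$. Put $\delta=w/(w+y)\le1$.

Take a derivative of order $m\le2$ in $(t,x_i)$. By the derivative bounds in Step 1, it is $w_j^{-m}$ times a sum of boundedly many terms
$$c(t)\,v^e\varphi(v/2)\,\tilde\varphi\big((x_i-y_jv)/w_j\big).$$
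Here $|c(t)|\le C$, $e\le2$, and $\tilde\varphi$ is a fixed smooth function supported in $[-1,1]$.

As a function of $v$, each term is supported on an interval of length at most $C\delta$, and its second derivative is at most $C\delta^{-2}$. Integrating by parts twice, its Fourier coefficient at frequency $\zeta$ is at most $C\delta/(1+\delta^2\zeta^2)$. These bounds sum to at most $C$.

So the real Fourier series in $v$ has coefficient functions whose norms $\|\cdot\|_{(w)}$ sum to at most $C$. On the grid $\varepsilon\mathbb Z$, frequencies congruent modulo $4T$ coincide, and the series collapses to a finite sum. This proves (10).

**(b) The first term of (6).** Suppose $t_k\le n<t_{k+1}$, so that (6) holds on the whole slab. The gate $X$ is either $1$ or has width in $[1,2]$, and (10) gives $[X]_1\le C$.

The factor $\sigma$ vanishes until key $k$ is posted. So in $\Gamma$ we may replace $Z$ by its time-independent posted form. By (10), $[\Gamma]_{\bar w}\le C$, and $[\Gamma]_1\le C$ in a long stage. Hence $[AX\Gamma^\iota]_1\le C/\varepsilon$.

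**(c) The other two terms.** Let $r:\mathbb R\to(0,\bar w]$ be 1-Lipschitz, and let $\Theta'=4/r$. The functions $\varrho(\Theta(t)-i)$, $i\in\mathbb Z$, form a partition of unity. On the support $I_i$ of each one, $\int_{I_i}dt/r=\frac12$, so $r$ varies by a factor of at most $e^{1/2}$. If $r_i$ is a value of $r$ on $I_i$, then $|I_i|\le r_i$ and $\|\varrho(\Theta-i)\|_{(r_i)}\le C$.

Suppose a family $E$ satisfies $[E]_{r_i}\le C\min_{I_i}m$ on each piece of the slab, for some function $m(t)$. Summing over the pieces and using (4),
$$[E]_1\le C\int_{n-2}^{n+2}\frac{m(t)}{r(t)^3}\,dt.\tag{11}$$
On every piece, (10) gives $[Y]_{\bar w}\le C$. Indeed, $Y$ is either $1$ or has a constant width of order $\bar w$ and a center that moves by $O(\bar w)$.

For $E=aXY\Gamma$, take $r=\bar w$ and $m=K$. Then (11) gives $[E]_1\le C\varepsilon^{-17/20}$.

For $E=2\tau XYZ$, take $m=\varepsilon+|\tau|$ and $r=\bar w\min(1,m)^{4/5}$. Since $r\le m$, the function $m$ also varies by a factor of at most $e^{1/2}$ on a piece. So on each piece, either $\tau\le\varepsilon$ throughout, and then $Z=1$, or $\tau>0$ throughout.

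In the second case, both $\varepsilon+y_k$ and $w_k+y_k$ are of order $\varepsilon+\min(\tau,\ell_k)$. Thus (10) applies, with $w_k\ge cr_i$. Also $\|\omega_k\|_{(r_i)}\le C$, because in this stage $\omega_k$ varies only where $r\le3\varepsilon$. Hence $[Z]_{r_i}\le C$. Since $\|\tau\|_{(r_i)}\le C\min_{I_i}m$, (11) gives
$$[E]_1\le C\varepsilon^{-3/5}\Big(\int_\varepsilon^\infty s^{-7/5}ds+K\Big)\le C/\varepsilon .$$

Finally, for $n\le0$ the function $h$ does not depend on $u$ and has bounded norm on the slab. For $n\ge t_{T+1}$, apply (10) to $B_T$. ∎

### Step 4: A bounded function on $\mathbb R^d$

The Lagrangian is bounded, so it has small gradients in every sufficiently large ball. We must hide all of these points, including maxima and saddles.

Let $\Lambda=C_1T$, with $C_1$ a large constant. Define the bounded periodic function $\operatorname{tri}$ by $\operatorname{tri}(0)=0$ and
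$$\operatorname{tri}'(s)=(-1)^z\operatorname{cl}(s-\Lambda z)\qquad\text{for }|s-\Lambda z|\le\Lambda/2,\ z\in\mathbb Z.$$

Since $d\ge151$, each $z\in\mathbb Z^d$ has $76$ coordinates on which $(-1)^{z_i}$ takes a common value $e_z$. Fix such a set. Let $\Xi_z(\theta)=(t_z,x_z)$ list these coordinates of $\theta-\Lambda z$, with the first one multiplied by $\eta$. Put
$$c_z(\theta)=\prod_{i=1}^d\varphi\big(4(\theta_i-\Lambda z_i)/\Lambda\big),\qquad\mathcal Pg=\sum_ze_zc_z\,(g\circ\Xi_z),$$
$$f^0(\theta)=\eta\sum_i\operatorname{tri}(\theta_i),\qquad f_u=f^0-\mathcal Ph_u .$$

*Small gradients.* Suppose $\|\nabla f_u(\theta)\|_\infty\le\eta/4$, and let $\Lambda z$ be a lattice point nearest to $\theta$.

If $|\theta_i-\Lambda z_i|\ge\Lambda/8$ for some $i$, then $|\partial_if^0|=\eta$. For large $C_1$ we also have $\partial_i(h_u\circ\Xi_z)=0$ and $22T|\partial_ic_z|\le\eta/2$. This gives $|\partial_if_u|\ge\eta/2$, which is impossible.

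So $c_z=1$ near $\theta$, and $\Xi_z(\theta)$ satisfies (7). By Lemma 9.1,
$$\|\nabla f_u(\theta)\|_\infty\le\eta/4\quad\Longrightarrow\quad t_z\ge t_{T+1}\ \text{ and }\ B_T(\Xi_z(\theta))>0.\tag{12}$$

*Embedding.* Define a global clock
$$\mathsf t(\theta)=\sum_zt_z(\theta)\prod_i\varphi\big(2(\theta_i-\Lambda z_i)/\Lambda\big).$$
It equals $t_z$ on the support of $c_z$. It satisfies $|\mathsf t|\le\Lambda$, and its gradient and Hessian are bounded by $C$. On $\mathcal W=\mathbb Z\cap[-\Lambda-1,\Lambda+1]$, let
$$\varpi_\theta(n)\propto\exp\big(-\sqrt{1+(\mathsf t(\theta)-n)^2}\big).$$
The first two derivatives of $\log\varpi_\theta(n)$ are bounded by $C$, and $\varpi_\theta(n)\ge c$ when $|\mathsf t-n|\le2$. Moreover,
$$\varepsilon f_u=\sum_{n\in\mathcal W}\varpi_\theta(n)\Big(\varepsilon f^0-\frac{\varphi((\mathsf t-n)/2)}{\varpi_\theta(n)}\;\mathcal P\big(\varepsilon\varrho(t-n)h_u\big)\Big).$$

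The function $\varepsilon f^0$ and the displayed fraction have $\|\cdot\|_{(1)}\le C$. The $c_z$ have disjoint supports, so $\|\mathcal Pg\|_{(1)}\le C\|g\|_{(1)}$. By Lemma 9.2, each family in large parentheses has $[\cdot]_1\le C$. Therefore Lemma 8.1 applies to $F_u=c_1\varepsilon f_u$, for a small $c_1=c_1(d)\in(0,1)$.

### Step 5: The keys must be found one at a time

Draw the keys independently and uniformly. Consider an algorithm that receives signs with mean $F_u(\theta)$. Count its output as query $N+1$, and let it continue querying arbitrarily afterwards.

Identify a query $\theta$ with $(t,x)=\Xi_z(\theta)$, where $\Lambda z$ is nearest to $\theta$. The mean of the answer is a known affine function of $h_u(t,x)$, with slope at most $\varepsilon$ in absolute value. For small $c_1$, this mean stays in $[-\frac12,\frac12]$ when $h_u(t,x)$ is replaced by any number in $[-22T,22T]$.

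A query *hits* key $j$ if $j$ is posted at time $t$ and $B_j(t,x)>0$. At most three keys are posted at any time. For a fixed query with $y_j>0$, counting grid points gives
$$\mathbb P(B_j(t,x)>0)\le(2w_j/y_j+\varepsilon)^{25}\le(3w_j/y_j)^{25}.\tag{13}$$
In particular, a fixed query hits a given key with probability at most $C\varepsilon^5$.

*What an answer depends on.* Let $h^k$ be $h$ with $B_j$ replaced by $0$ for all $j\ge k$. It depends only on $u_1,\dots,u_{k-1}$. Let $\Delta^k=2\tau XY\omega_kB_k$ for $0\le\tau=t-t_k<\ell_k$, and $\Delta^k=0$ elsewhere. We claim that
$$h=h^k+\Delta^k\quad\text{at every query that hits no key }j\ge k.\tag{14}$$

At such a query, the replacement leaves every posted gate unchanged. The claim is thus clear before stage $k$ and after stage $T$. In a stage $j\ge k$ there are two cases.

- If $t-t_j\ge2\ell_j$, then $Z=\Gamma=0$ and $h=(1-\iota)AX$. In a short stage, $X$ is posted or equals $1$. So $h=h^k$.
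- If $t-t_j<2\ell_j$, then each of $X,Y$ is posted or equals $1$. The factor $\Gamma$ is unchanged, because either $\sigma=0$ or key $j$ is posted. So $h-h^k=\Delta^j$. For $j>k$ this vanishes, since one of $X,Y$ is $G_{j-1}=0$.

This proves (14). Next, for every fixed query and fixed earlier keys,
$$\mathbb E_{u_k}(\Delta^k)^2\le C\varepsilon^2.\tag{15}$$
This is immediate for $\tau\le3\varepsilon$. For $3\varepsilon<\tau<\ell_k$ we have $w_k/y_k\le C(\varepsilon/\tau)^{1/5}$, and (13) bounds the expectation by $C\tau^2(\varepsilon/\tau)^5\le C\varepsilon^2$.

*An ideal experiment.* Keep a level, initially $1$. When a query hits the key indexed by the current level, raise the level by one. Then answer the query using $h^k+\Delta^k$, where $k$ is the updated level. At level $T+1$, use $h$.

Call a query a *jump* if it hits a key above the level at which it is received. By (14), the real and ideal experiments can be coupled to agree until the first jump. In the ideal experiment, the keys above the current level are independent and uniform given the history. Hence
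$$\mathbb P(\text{a jump among the first }N+1\text{ queries})\le C(N+1)\varepsilon^5.\tag{16}$$

Let $m=\lfloor c_2\varepsilon^{-4}\rfloor$. Call a level *quick* if it is reached and then left within the next $m$ queries.

Condition on $u_1,\dots,u_{k-1}$ and on the history at the moment level $k$ is reached, before any answer at that level. Then $u_k$ is uniform. Compare two ways of producing the next $m$ answers: from $h^k$, or from $h^k+\Delta^k$.

Under the first, the queries are independent of $u_k$. So one of the next $m$ queries hits key $k$ with probability at most $Cm\varepsilon^5$.

For signs with means in $[-\frac12,\frac12]$, the Kullback–Leibler divergence is at most $C$ times the squared difference of the means. Apply the chain rule, with expectations taken under the first way of answering. By (15), the divergence between the two joint laws of $u_k$ and the transcript is at most $Cm\varepsilon^4$. Pinsker's inequality gives, for small $c_2$,
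$$\mathbb P(\text{level }k\text{ is quick})\le Cm\varepsilon^5+\sqrt{Cm\varepsilon^4}\le\tfrac18 .$$

By Markov's inequality, with probability at least $\frac34$ fewer than $T/2$ levels are quick. On this event, reaching level $T+1$ takes more than $mT/2$ queries.

### Step 6: Clinching argument

Choose $c_3>0$ so small that, for all sufficiently large $K$, the condition $N+1\le c_3\varepsilon^{-5}$ makes (16) at most $\frac18$ and implies $N+1\le mT/2$. Take the least sufficiently large $K$ that satisfies this condition. Then $\varepsilon\ge cN^{-1/5}$.

With probability at least $\frac58$, the first $N+1$ queries contain no jump and do not reach level $T+1$. In that case the output does not hit key $T$. By (12),
$$\|\nabla F_u(\hat\theta)\|\ge c_1\eta\varepsilon/4.$$

Lemma 8.1 transfers this conclusion to the MDP, at a cost of $\frac18$ in probability. Hence, for uniformly random $(u,\Pi)$,
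$$\mathbb P\big(\|\nabla L(\hat\theta)\|^2\ge c(\gamma,\lambda,d)\,N^{-2/5}\big)\ge\tfrac12 .$$
The same inequality then holds for some fixed $(u,\Pi)$. The remaining assertions of the theorem are claims 1 and 2 of Lemma 8.1. ∎
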